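# On rounding the welfare LP from few bundles when utility functions are subadditive

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige showed that a fractional allocation of $m$ items to $n$ players with subadditive utility functions can be rounded while keeping half of its welfare. His rounding draws many bundles from the fractional solution. We determine, up to constant factors, how many are needed.

For every fixed $n$, a rounding that sees only $o(\log m)$ bundles of an optimal fractional solution is, in the worst case, essentially no better than giving all items to one player. This holds even if an all-knowing helper picks the bundles and the rounding makes $2^{m^{1/5}}$ value queries (but no demand queries).

We derive two tight tradeoffs, both for the worst case over $n$. If the fractional solution is accessed only through $k$ samples per player, the best approximation ratio is $\Theta(\sqrt{\log\lambda/\lambda})$, where $\lambda=2+(\ln m)/k$. If it is accessed only by exploring Feige's guiding graph to a fixed depth $d$, the best ratio is $\Theta((\log\log m/\log m)^{1/(d+1)})$. We also show that the ratio of two step randomized rounding is $(1+o(1))\sqrt{\ln\ln m/(2\ln m)}$, closing a gap left open by Feige.

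## 1 Introduction

Suppose that $m\ge2$ items are to be divided among $n$ players. Player $i$ has a utility function $w_i$ that is nonnegative, monotone and subadditive, the last meaning that $w_i(S\cup T)\le w_i(S)+w_i(T)$. The welfare of an allocation is the sum of the players' utilities. The *welfare maximizing LP* of [4] maximizes $\sum_{i,S}x_{i,S}w_i(S)$ over nonnegative $x$ subject to:

- $\sum_S x_{i,S}\le1$ for every player $i$.
- $\sum_{i}\sum_{S\ni j}x_{i,S}\le1$ for every item $j$.

We write $w(LP)$ for the value of a given feasible solution $x$. We view $x_i$ as a distribution over bundles, with any remaining probability placed on the empty set. A rounding technique has *ratio* $\alpha$ if its expected welfare is always at least $\alpha\, w(LP)$. It is *oblivious* if it has no access to the utility functions. Giving all items to a random player has ratio $1/n$.

Feige [6] studied two oblivious techniques for these utility functions. In *two step rounding*, every player draws one tentative set from $x_i$. Then each item independently goes to a uniformly random player among those who drew it. For fractionally subadditive utility functions this has ratio $1/2$. For subadditive ones, [6] placed its ratio between $\Omega(\log\log m/\log m)$ and $O(\sqrt{\log\log m/\log m})$, and left the gap open.

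The second technique labels the edges of a large *guiding graph* with many independent draws from $x$. For every $\epsilon>0$ it gives each player $i$ expected utility at least $(1/2-\epsilon)\sum_Sx_{i,S}w_i(S)$ [6, Section 3.2]. This is the only result on rounding that we use without proof.

The constant $1/2$ matches the integrality gap, but one may still hope to achieve it with far less information about $x$. The negative example of [6] defeats particular ways of resolving contention. It does not rule out a better way, perhaps one that consults the utility functions.

Our main result (Section 3) rules this out. For large $m$ and $n<m^{1/16}-1$, a procedure that sees $K$ bundles from the support of $x$ has ratio at most

$$\frac1n+O\left(\frac{(K+1)\log n}{\log m}\right).$$

This holds even if it makes $2^{m^{1/5}}$ value queries and learns the marginals of $x$ to exponential accuracy. Thus with three players, any constant improvement over $1/3$ requires $\Omega(\log m)$ bundles.

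In Section 4 we give oblivious rounding techniques that match this bound in two settings.

1. **Few samples.** With $k$ samples from each $x_i$, the best ratio is $\Theta(1/n+\sqrt{\log\lambda/\lambda})$, where $\lambda=2+(\ln m)/k$. For unrestricted $n$, a constant ratio takes $\Theta(\log m)$ samples per player.

2. **Shallow guiding graphs.** If only labels within depth $d$ are seen and $n$ is unrestricted, the best ratio for fixed $d$ is $\Theta((\log\log m/\log m)^{1/(d+1)})$. A constant ratio takes depth $\Theta(\log\log m)$.

Section 2 determines the ratio of two step rounding, including its leading constant. It is quadratically better than the guarantee proved in [6]. Up to a constant factor, it is the best possible with one sample per player.

### 1.1 Access to the instance

A procedure knows $n$ and $m$, has unlimited computational power, and may give any item to any player. Our negative result allows it three kinds of access, used adaptively.

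1. **Bundle requests.** It names a player $i$ and receives a set in the support of $x_i$. The set may be an independent *sample* from $x_i$. It may also be chosen by a helper who knows the instance and the procedure's coins.

2. **Value queries.** It names $i$ and $A$ and receives $w_i(A)$.

3. **Statistical queries**, as in [10]. It names $i$ and a function $\phi$ from sets to $[0,1]$. It receives $E_{S\sim x_i}[\phi(S)]$ up to an additive error of $2^{-m^{1/5}}$.

Our positive results use only samples.

Around any vertex, the guiding graph looks like the following *guiding tree*. Every vertex is incident with $n$ edges, one for each player. Every edge of player $i$ is labelled by an independent sample from $x_i$. One vertex $u$ is the center. The edges at $u$ have depth 1, the other edges adjacent to them have depth 2, and so on. A rounding has *depth $d$* if its only access to $x$ is through the labels of edges of depth at most $d$.

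### 1.2 Earlier work

Oblivious rounding with full knowledge of $x$ is studied in [7]. The number of samples needed for contention resolution has been studied under matroid constraints [5, 8, 9], and Fu et al. [9] show that constantly many samples do not suffice for graphic or transversal matroids. Our constraints are trivial by comparison, and the difficulty comes from the objective. Chawla and Dang [3] obtain a constant prophet inequality for subadditive players from a single sample. Their samples are utility functions, whereas ours are bundles.

We borrow several ideas. Random sets together with a utility function defined by covers come from [6, Section A.4], which is the closest earlier result. Section 2.3 simplifies and sharpens that example. Proposition 1 extends the coloring argument of [6, Proposition 2]. Hiding random sets from value queries is a standard method (see [12]). The description of the guiding graph through recursively computed heights is due to MacRury et al. [11]. Our depth tradeoff resembles the tradeoff between rounds and load in parallel load balancing [1], and its analysis uses layered induction as in [2].

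## 2 Two step randomized rounding

We shall use the following standard bound. If $X$ is a sum of independent indicator variables with mean at most $\mu$, then for every integer $a\ge1$,

$$\Pr[X\ge a]\le \mu^a/a!\le(e\mu/a)^a. \tag{1}$$

### 2.1 Covering a set by several outcomes

The analysis in [6] pays for the most contested item in one execution. We examine several executions together, and use the fact that no item is likely to be highly contested in all of them.

**Proposition 1** *Let $w$ be a subadditive utility function and $S$ a set of items. Suppose that $A\subseteq S$ is generated by drawing an environment $\omega$, and then including each $j\in S$ independently with probability $p_j(\omega)$. Let $\omega_1,\dots,\omega_t$ have any joint distribution in which each is distributed like $\omega$. Then*

$$E[w(A)]\ge\frac{w(S)}t\,\Pr\Big[\sum_{s=1}^tp_j(\omega_s)\ge1\text{ for all }j\in S\Big].$$

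**Proof:** Draw $\omega_1,\dots,\omega_t$. For each $j\in S$, place consecutive arcs of lengths $p_j(\omega_1),\dots,p_j(\omega_t)$ on a circle of length 1, wrapping around if necessary. Choose a uniform point on the circle, independently for each item. Let $A_s$ consist of the items whose point lies in their $s$th arc.

Each $A_s$ is distributed like $A$. On the event in the statement, the arcs cover every circle. Then $\bigcup_sA_s=S$, and so $\sum_sw(A_s)\ge w(S)$. Now take expectations. □

**Proposition 2** *In the setting of Proposition 1, let $k\ge1$ and $t\ge2$ be integers. Suppose that $p_j(\omega)\ge1/(1+X_j/k)$, where each $X_j=X_j(\omega)$ is a sum of independent indicator variables with mean at most $k$. Different $X_j$ may be dependent. Then*

$$E[w(A)]\ge\left(1-m\Big(\frac e{t-1}\Big)^{kt(t-1)}\right)\frac{w(S)}t.$$

**Proof:** Take $t$ independent environments and let $Y_j=\sum_sX_j(\omega_s)$. By convexity, $\sum_sp_j(\omega_s)\ge t^2/(t+Y_j/k)$. This is at least 1 whenever $Y_j\le kt(t-1)$. Since $Y_j$ has mean at most $kt$, the claim follows from (1), a union bound over items, and Proposition 1. □

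### 2.2 The approximation ratio

Let $\tau=\sqrt{2\ln m/\ln\ln m}$.

**Theorem 3** *For subadditive utility functions, the worst case ratio of two step rounding over all numbers of players is $(1+o(1))/\tau$ as $m\to\infty$.*

We prove the guarantee here and give a matching example in Section 2.3.

**Proof of the guarantee:** Condition on the tentative set $S$ of a player, and let the environment be the other tentative sets. She receives each $j\in S$ independently with probability $1/(1+X_j)$, where $X_j$ counts the other tentative sets containing $j$. The item constraint gives $E[X_j]\le1$.

Fix $\epsilon>0$ and apply Proposition 2 with $k=1$ and $t=\lceil(1+\epsilon)\tau\rceil$. We have

$$t(t-1)\ln\frac{t-1}e=\big((1+\epsilon)^2+o(1)\big)\ln m.$$

Hence her expected utility is at least $(1-o(1))w_i(S)/t$. Average over $S$, and let $\epsilon$ tend to 0. □

### 2.3 A matching example

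Both of our negative examples use the following random family. There are $N$ sets $S_1,\dots,S_N$, and each item belongs to each set independently with probability $p=1/(n+1)$. Every $x_i$ is the distribution of $S_z$ for a uniformly random index $z\in[N]$.

For $J\subseteq[N]$, define the *cell* $C(J)$ and the *density* of a set $A$ in it by

$$C(J)=\bigcap_{z\in J}S_z,\qquad \rho(A,J)=\frac{|A\cap C(J)|}{|C(J)|}.$$

Here $C(\emptyset)$ is the set of all items, and densities in an empty cell are 0.

Given $r$ and $\gamma$ with $mp^r\ge m^\gamma$, call the family *valid* if:

- no item lies in more than $N/n$ of the sets, so that $x$ is feasible;
- $|C(J)|\ge m^\gamma/2$ whenever $|J|\le r$.

By the Hoeffding and Chernoff bounds, the family is invalid with probability at most

$$m\exp\big(-2N/(n+1)^4\big)+(N+1)^r\exp(-m^\gamma/8). \tag{2}$$

**Completing the proof of Theorem 3:** Fix $0<\epsilon<1$. Take $n=\lfloor(1-\epsilon)\tau\rfloor$, $N=m$, $r=n^2$ and $\gamma=\epsilon$. Then $r\ln(n+1)=((1-\epsilon)^2+o(1))\ln m$, so $mp^r\ge m^\epsilon$ for large $m$. By (2), a valid family exists. Fix one.

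Call a set $A$ *thin* if there is some $H\subseteq[N]$ with $|H|\le n$ such that $\rho(A,J)\le1/(n-1)$ for all $J\supseteq H$ with $|J|\le n^2$. Let $w(A)$ be the least number of thin sets that cover $A$, truncated at $n-1$. This function is monotone and subadditive, and all players have it as their utility function.

Consider at most $n-2$ thin sets and any index $z$. Let $J$ consist of $z$ and the indices in their witnesses $H$. Then $|J|\le n^2$, and the union of the thin sets has density less than 1 in $C(J)\subseteq S_z$. So they do not cover $S_z$. Hence $w(S_z)=n-1$, and $x$ is an optimal solution of value $n(n-1)$.

Now run two step rounding, and let $H$ be the set of indices drawn. For $J\supseteq H$, every item of $C(J)$ is in all $n$ tentative sets. It therefore goes to a given player with probability $1/n$, independently of other items. By Hoeffding's inequality, her final set fails to be thin with probability at most $(m+1)^{n^2}\exp(-m^\epsilon/n^4)=o(1/n)$. Her expected utility is at most $1+o(1)$, and the ratio is at most $(1+o(1))/(n-1)$. Let $\epsilon$ tend to 0. □

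## 3 A negative example for every procedure

**Theorem 4** *Let $m$ be sufficiently large and let $2\le n\le m^{1/16}-1$. Consider any randomized procedure that makes at most $2^{m^{1/5}}$ value and statistical queries. There exist $n$ identical subadditive utility functions, an optimal fractional solution, and legal answers to statistical queries, such that the following holds however the bundle requests are answered. If the expected total number of bundle requests is $K$, then the expected welfare is at most*

$$\left(\frac1n+\frac{32(K+2)\ln(n+1)}{\ln m}\right)w(LP).$$

By the rounding theorem of [6], the instance has an allocation of welfare at least $w(LP)/2$. So for large $n$ the loss cannot be blamed on the integrality gap.

The idea of the proof is as follows. Whatever the procedure does, it must divide the items that lie in all the bundles it has seen. The players' shares of this cell sum to at most 1. Intersecting the cell with unseen bundles hardly changes these shares. We design a utility function under which a player gets little more than her share, although every bundle in the support is worth 1. Small penalties in its definition ensure that value queries reveal nothing about unseen bundles.

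The theorem will follow from three propositions.

### 3.1 The utility function

Set

$$R=\left\lfloor\frac{\ln m}{16\ln(n+1)}\right\rfloor,\qquad N=\big\lceil2^{m^{1/4}}\big\rceil,\qquad\delta=\frac1{4R^2}.$$

Then $1\le R\le\ln m$ and $p^{2R}\ge m^{-1/8}$. We use the random family and the solution $x$ of Section 2.3, with $r=2R$ and $\gamma=7/8$. For $\theta\ge0$ define

$$g_\theta(A)=\min_{|H|\le R}\left\{\frac{|H|}R+\max_{J\supseteq H,\ |J|\le2R}\Big(\rho(A,J)-\theta\,|J\setminus H|\Big)\right\}, \tag{3}$$

where $H$ and $J$ are subsets of $[N]$. The utility function of every player is given by $w(\emptyset)=0$ and

$$w(A)=\min\{1,\ g_\delta(A)+1/R\}\qquad\text{for }A\ne\emptyset.$$

**Proposition 5** *For a valid family, $w$ is nonnegative, monotone and subadditive, and $x$ is an optimal fractional solution of value $n$.*

**Proof:** Each $g_\theta$ is monotone because densities are. It is nonnegative (take $J=H$) and at most 1 (take $H=\emptyset$).

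We first show that $g_0$ is subadditive. Let $H_A$ and $H_B$ attain the minimum in (3) for $A$ and $B$. If $|H_A\cup H_B|>R$, then $g_0(A)+g_0(B)>1\ge g_0(A\cup B)$. Otherwise use $H=H_A\cup H_B$ for the set $A\cup B$. Every $J$ allowed for $H$ is allowed for both $H_A$ and $H_B$, and $\rho(A\cup B,J)\le\rho(A,J)+\rho(B,J)$. Again $g_0(A\cup B)\le g_0(A)+g_0(B)$.

The penalty in (3) is at most $2R\delta=1/(2R)$, so $g_0-1/(2R)\le g_\delta\le g_0$. Therefore

$$g_\delta(A\cup B)+\frac1R\le g_0(A)+g_0(B)+\frac1R\le\Big(g_\delta(A)+\frac1R\Big)+\Big(g_\delta(B)+\frac1R\Big).$$

Truncating at 1 and setting $w(\emptyset)=0$ preserve subadditivity.

Finally, consider $A=S_z$. For any $H$ we may take $J=H\cup\{z\}$, whose cell is nonempty and contained in $S_z$. Hence $g_\delta(S_z)\ge1-\delta$ and $w(S_z)=1$. So $x$ has value $n$, which is optimal because $w\le1$. □

### 3.2 Answering queries from the bundles already seen

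Let $Z\subseteq[N]$ with $|Z|\le R$. Define $w^Z$ like $w$, except that $H$ and $J$ in (3) range only over subsets of $Z$. This function depends only on the sets $S_z$ with $z\in Z$. Taking $H=Z$ forces $J=Z$, and gives

$$w^Z(A)\le\rho(A,Z)+\frac{|Z|+1}R. \tag{4}$$

Call $A$ *balanced for $Z$* if $|\rho(A,J)-\rho(A,J\cap Z)|\le\delta$ for every $J\subseteq[N]$ with $|J|\le2R$.

**Proposition 6** *If $A$ is balanced for $Z$, then $w(A)=w^Z(A)$.*

**Proof:** Consider (3) with $\theta=\delta$. First let $H\subseteq Z$. If $J\not\subseteq Z$, then replacing $J$ by $J\cap Z$ lowers the density by at most $\delta$ and lowers the penalty by at least $\delta$. So the inner maximum is attained at a subset of $Z$.

Next let $H\not\subseteq Z$, and put $H_0=H\cap Z$. Let $J_0\subseteq Z$ attain the inner maximum for $H_0$, and put $J=J_0\cup H$. Then $|J|\le2R$, $J\cap Z=J_0$ and $J\setminus H=J_0\setminus H_0$. By balance, the inner maximum for $H$ is at least the inner maximum for $H_0$ minus $\delta$. On the other hand, $|H|/R\ge|H_0|/R+1/R$, and $1/R\ge\delta$. Thus $H_0$ is at least as good as $H$, and the outer minimum is also attained at a subset of $Z$. □

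Fix the coins of the procedure. For each sequence $z_1,\dots,z_R\in[N]$, define a *simulated run* as follows.

1. **Bundle requests.** The $s$th request is answered by $S_{z_s}$. The run is halted if it makes more than $R$ requests.

2. **Value queries.** A query $A$ is answered by $w^Z(A)$, where $Z$ is the set of indices delivered so far.

3. **Statistical queries.** A query $\phi$ is answered by $\bar\phi$, the expectation of $\phi$ on a set that contains each item independently with probability $p$.

The run is *faithful* if every set that it queries or allocates is balanced for the current $Z$, and every answer $\bar\phi$ is within the permitted error.

**Proposition 7** *Fix the coins of the procedure. With probability at least $1-1/(2R)$ over the family, the family is valid and all $N^R$ simulated runs are faithful.*

**Proof:** Fix a sequence $z_1,\dots,z_R$. Everything that the simulated run has seen at a given moment is determined by the sets $S_z$ with $z\in Z$. Conditioned on these sets, the next query or the output is fixed, and the other sets of the family retain their original distribution.

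Let $A$ be a set queried or allocated at this moment. Fix $J$ with $|J|\le2R$, and put $J_0=J\cap Z$. We have the identity

$$|C(J)|\big(\rho(A,J)-\rho(A,J_0)\big)=\sum_{j\in C(J_0)}\big(\mathbf 1[j\in A]-\rho(A,J_0)\big)\,\mathbf 1[j\in C(J\setminus Z)].$$

The terms on the right are independent, and each ranges over an interval of length at most 1. The indicators $\mathbf 1[j\in C(J\setminus Z)]$ all have the same mean, and their coefficients sum to zero. Hence the sum has mean zero. By Hoeffding's inequality, its absolute value exceeds $m^{3/4}$ with probability at most $2e^{-2\sqrt m}$. If it does not, and the family is valid, then

$$|\rho(A,J)-\rho(A,J_0)|\le2m^{-1/8}\le\delta.$$

There are $N^R$ sequences, at most $2^{m^{1/5}}+n$ sets $A$ for each sequence, and at most $(N+1)^{2R}$ choices of $J$. The total probability of these deviations is at most $\exp(O(m^{1/4}\log m)-2\sqrt m)$.

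For a statistical query, the true answer is $\frac1N\sum_z\phi(S_z)$. By Hoeffding's inequality for the unseen sets, it differs from $\bar\phi$ by more than $R/N+N^{-1/3}$ with probability at most $2\exp(-2N^{1/3})$. For large $m$ we have $R/N+N^{-1/3}\le2^{-m^{1/5}}$. Take a union bound over the $N^R$ sequences and their queries.

Adding these two bounds to (2) gives a total below $1/(2R)$ for large $m$. □

### 3.3 Proof of Theorem 4

By Proposition 7 and averaging, there is a valid family for which all simulated runs are faithful with probability at least $1-1/R$ over the coins. Fix this family. Answer each statistical query by $\bar\phi$ when this is legal, and by the true value otherwise.

Consider coins for which all simulated runs are faithful, and any way of answering the bundle requests. The first $R$ answers correspond to some sequence of indices, which we pad if there are fewer requests. By Proposition 6 and induction, the real run agrees with the simulated run for this sequence until the latter ends.

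Let $K'$ be the number of bundle requests in the real run. If $K'\le R$, let $A_1,\dots,A_n$ be its output and $Z$ the final set of indices. The sets $A_i$ are disjoint, so Proposition 6 and (4) give

$$\sum_iw(A_i)\le\sum_i\rho(A_i,Z)+\frac{n(K'+1)}R\le1+\frac{n(K'+1)}R.$$

If $K'>R$, the last expression exceeds $n$, so it still bounds the welfare.

The remaining coins contribute at most $n/R$ to the expectation. The expected welfare is therefore at most $1+n(K+2)/R$. The theorem follows because $w(LP)=n$ and $R\ge\ln m/(32\ln(n+1))$. □

## 4 Matching rounding techniques

In both theorems below, the positive direction is achieved by an oblivious technique and holds separately for every player. The negative direction holds even with the value and statistical queries of Theorem 4. All hidden constants are absolute.

### 4.1 Rounding from $k$ samples per player

**Theorem 8** *Let $k\ge1$, and let $\ell$ be the least integer such that $\ell\ge8$ and $k\ell^2\ln\ell\ge\ln m$. For $n$ subadditive players, the best ratio achievable from $k$ samples per player is $\Theta(1/\min\{n,\ell\})$.*

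Note that $\ell=\Theta(\sqrt{\lambda/\log\lambda})$ for $\lambda=2+(\ln m)/k$. We use the following technique.

1. **Sampling.** Draw sets $S_{i,1},\dots,S_{i,k}$ from each $x_i$. Let $c_j$ be the number of these $nk$ sets that contain item $j$.

2. **Thinning.** Let $\tilde x_i$ be the following distribution. Pick $s\in[k]$ uniformly, and keep each $j\in S_{i,s}$ independently with probability $\min\{1,k/c_j\}$.

3. **Rounding.** Apply the guiding graph technique of [6] to $\tilde x$, with $\epsilon=0.01$.

**Proof:** Under $\tilde x$, an item with $c_j>0$ has total weight $(c_j/k)\min\{1,k/c_j\}\le1$. So $\tilde x$ is feasible.

Condition on $S_{i,s}=S$, and let the environment be the other samples. For $j\in S$ we have $c_j=1+X_j$, where $X_j$ is a sum of independent indicator variables with mean at most $k$. The item is kept with probability $\min\{1,k/(1+X_j)\}\ge1/(1+X_j/k)$.

Apply Proposition 2 with $t=3\ell$. Since $e/(t-1)\le1/\ell$ and $t(t-1)\ge8\ell^2$, the thinned set has expected utility at least $(1-m^{-7})w_i(S)/(3\ell)$. Step 3 keeps a $0.49$ fraction of this, so the ratio is at least $1/(7\ell)$. When $n<\ell$, we instead give all items to a random player.

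For the negative direction we may assume that $m$ is large, $\ell>8$ and $n\ge2$, as otherwise $\min\{n,\ell\}$ is bounded. Let $n'=\min\{n,\ell-1\}$. Use the instance of Theorem 4 with $n'$ players, and give any remaining players zero utility and the empty bundle. We have $K\le kn'$ and $k(n')^2\ln n'<\ln m$. The ratio is therefore at most

$$\frac1{n'}+\frac{32\cdot3kn'\cdot2\ln n'}{\ln m}\le\frac{193}{n'}.\qquad□$$

A standard argument shows that logarithmically many samples also suffice to approach $1/2$. Let $0<\epsilon<1/2$ and $k\ge3\epsilon^{-2}\ln(m/\epsilon)$. Conditioned on any one sample, the Chernoff bound shows that with probability at least $1-\epsilon$ all $c_j$ are at most $(1+2\epsilon)k$. In that case the empirical solution divided by $1+2\epsilon$ is feasible. Rounding it by [6] gives ratio $1/2-O(\epsilon)$.

### 4.2 Rounding with a shallow guiding graph

**Theorem 9** *Let $d\ge1$, and let $\ell$ be the least integer such that $\ell\ge8$ and $\ell^{d+1}\ln\ell\ge\ln m$. For subadditive players, the best ratio of a rounding of depth $d$, in the worst case over $n$, is $\Theta(1/\ell)$.*

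For fixed $d$ we have $\ell=\Theta((\log m/\log\log m)^{1/(d+1)})$. Also, $\ell$ is bounded if and only if $d=\Omega(\log\log m)$.

We perform the following steps for each item $j$, with independent coins for different items.

1. **Heights.** An edge $f=\{a,b\}$ has a height $h_a(f)\in\{0,\dots,d\}$ as seen from $a$. It is at least 1 if and only if $j$ is in the label of $f$. For $1\le r<d$, it is at least $r+1$ if and only if $j$ is in the label of $f$ and at least $\ell$ other edges $f'$ at $b$ have $h_b(f')\ge r$. (By induction on $r$, these conditions are nested.)

2. **Leading and tall edges.** An edge $f$ at $a$ is *leading* if $h_a(f)\ge1$ and fewer than $\ell$ other edges at $a$ have height at least $h_a(f)$. It is *tall* if $h_a(f)=d$.

3. **Item allocation.** Toss a fair coin. On heads, give $j$ to the player of a uniformly random leading edge at the center $u$. On tails, use a uniformly random tall edge at $u$. If there is no edge of the required kind, discard $j$.

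The heights at $u$ depend only on labels of depth at most $d$. A vertex has at most $\ell$ leading edges, as one sees by considering a leading edge of least height.

**Proof:** Fix an item $j$. Let $\pi_r$ be the expected number of edges at a vertex that have height at least $r$. The heights of different edges at a vertex are independent. The item constraint and (1) give

$$\pi_1\le1,\qquad\pi_{r+1}\le\pi_r^\ell/\ell!.$$

Since $\ell!\ge\ell^{\ell/2}$, we get $\pi_d\le\ell^{-\ell^{d-1}/2}$ for $d\ge2$. Since $\ell\ge8$, we also have $e/\ell\le\ell^{-1/2}$. Thus for every $d\ge1$,

$$e\pi_d/\ell\le\ell^{-\ell^{d-1}/2}. \tag{5}$$

Let $f=\{u,v\}$ be the edge of player $i$ at the center. Condition on its label being $S$, and let $j\in S$. We claim that $f$ is leading at one of its endpoints, or else is tall at $u$.

Suppose that $h_v(f)\le h_u(f)$ and $h_v(f)<d$. By the definition of $h_v(f)$, fewer than $\ell$ other edges at $u$ have height at least $h_v(f)$. So $f$ is leading at $u$. Symmetrically, if $h_u(f)\le h_v(f)$ and $h_u(f)<d$, then $f$ is leading at $v$. In the only remaining case both heights equal $d$. This proves the claim.

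Given the labels, let $p_j(u)$ and $p_j(v)$ be the probabilities that player $i$ gets $j$ when the center is $u$ and $v$, respectively. Let $X_j$ count the tall edges at $u$ other than $f$. By the claim,

$$p_j(u)+p_j(v)\ge\frac1{2(\ell+X_j)}.$$

The variable $X_j$ does not depend on the label of $f$. It is a sum of independent indicator variables with mean at most $\pi_d$.

Take $4\ell$ independent labellings in which $f$ has label $S$, and view each from both $u$ and $v$. By the symmetry of the tree, this gives $8\ell$ environments with the correct distribution. Let $Y_j$ be the sum of the $4\ell$ copies of $X_j$. By convexity, the $8\ell$ probabilities of receiving $j$ sum to at least

$$\frac{(4\ell)^2}{2(4\ell^2+Y_j)},$$

which is at least 1 when $Y_j\le4\ell^2$. By (1) and (5),

$$\Pr[Y_j\ge4\ell^2]\le(e\pi_d/\ell)^{4\ell^2}\le\ell^{-2\ell^{d+1}}\le m^{-2}.$$

Proposition 1 now gives player $i$ expected utility at least $(1-1/m)w_i(S)/(8\ell)$. Averaging over $S$, the ratio is at least $1/(16\ell)$.

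For the negative direction we may assume that $m$ is large and $\ell>8$. Take $n=\ell-1$, so that $n^{d+1}\ln n<\ln m$. The number of edges of depth at most $d$ is $n\sum_{r<d}(n-1)^r\le n^d$. A rounding of depth $d$ therefore sees at most $n^d$ samples, and Theorem 4 bounds its ratio by $193/n$. □

## 5 Some final remarks

1. Theorem 4 separates subadditive from fractionally subadditive utility functions by an unbounded factor. With one sample per player, the latter admit ratio $1/2$, while the former admit only $\Theta(\sqrt{\log\log m/\log m})$. When the whole fractional solution is available, the two ratios differ only by a constant.

2. Theorem 4 does not allow demand queries. Some such restriction is needed, because with polynomially many demand queries one can solve the LP [4] and then round it with full knowledge of the solution.

3. We do not know whether the leading constant in Theorem 3 can be improved by another technique that uses one sample per player. Theorem 8 only limits the improvement to a constant factor.

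4. For any fixed ratio strictly between 0 and $1/2$, and unrestricted $n$, the required number of samples per player is $\Theta(\log m)$. We have not determined how the hidden constant behaves as the ratio approaches $1/2$.
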